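\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\hi}{{\hat{i}}}

\title{A Short Proof for the Secretary Problem\\ with Predictions and a Chosen Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{Chosen Order Secretary Problem (COSP)}, in which a decision-maker receives a predicted value for each candidate and then schedules the interviews. The main theorem of Karisani, Daneshvaramoli, Beyhaghi, Hajiesmaili and Musco (2026) states that a certain randomized algorithm is $\max\{0.262,\frac{1-\epsilon}{1+\epsilon}\}$-competitive, where $\epsilon$ is the largest relative prediction error. Their argument derives alternating binomial sums in three instance parameters and ends with a computer enumeration.

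We give a short proof, for the same algorithm and parameters, that can be checked by hand. It rests on conditioning on one event, and the only integral it evaluates is that of a linear function. It also identifies the algorithm's exact worst-case ratio, $0.2628$.

The method extends to their bound $\max\{0.221,\frac{1-\epsilon}{1+\epsilon}\}$ for the \emph{Random Order Secretary Problem (ROSP)}. With their error threshold $0.63$, that bound can fail in a narrow range of $\epsilon$. We prove it outside this range, and for all $\epsilon$ with threshold $0.638$.
\end{abstract}

\section{Introduction}

In the secretary problem, $n$ candidates are interviewed one at a time, and each must be hired or dismissed on the spot. Only one can be hired. When the order is uniformly random, Dynkin's rule~\cite{Dyn63} obtains at least a $1/e$ fraction of the best value in expectation.

Fujii and Yoshida~\cite{FY24} asked what can be gained from a prediction $\hat v_i$ of each value $v_i$. Their algorithm waits for the candidate with the top prediction, and falls back on Dynkin's rule once it sees a badly predicted value. Writing $\epsilon=\max_i|1-\hat v_i/v_i|$, its competitive ratio is at least $\max\{0.215,\frac{1-\epsilon}{1+\epsilon}\}$.

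Karisani et al.~\cite{KDBHM26} let the decision-maker choose the order. They interview the top predicted candidate at a fixed time and randomize the decision on that candidate, which raises the constant to $0.262$. Their analysis has seven cases, with subcases nested up to four levels deep. The resulting bounds depend on three integers, and are checked by enumeration for values up to $20$ and by further estimates in seven unbounded regimes.

\subsection{Our Contributions}

\paragraph{A Short Proof for COSP.}
We prove \cite[Theorem~1]{KDBHM26} as stated, with the constant sharpened to its exact value $0.2628$ (\cref{thm:cosp}). Apart from the trivial case of accurate predictions, the proof has one elementary lemma and three cases. It uses no binomial expansions, asymptotic estimates or machine computation. It also covers instances on which the bounds printed in~\cite{KDBHM26} fall below $0.262$ (Appendix~\ref{app}).

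\paragraph{A Short Proof and a Correction for ROSP.}
The same lemma gives the random-order bound (\cref{thm:rosp}). Here the original statement, \cite[Theorem~2]{KDBHM26}, has a counterexample with two candidates. A small change to one parameter repairs it.

\subsection{Technical Overview}

Call a badly predicted candidate a \emph{mistake}. Let $i^*$ be the best candidate, and let $\hi$ be the top predicted one, scheduled at time $\beta$.

\paragraph{Conditioning on an early mistake.}
Let $E$ be the event that some mistake other than $\hi$ and $i^*$ arrives before $\beta$. Given $E$, the best candidate is hired with probability above $0.2659$, however many mistakes there are. If $E$ fails, the mode at time $\beta$ is determined by $\hi$ and $i^*$ alone, and in all but one configuration the reward is immediate. Since both conditional bounds meet the target, the probability of $E$ does not matter. This removes the need for an enumeration.

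\paragraph{Blocking with the next two candidates.}
In the remaining configuration, $\hi$ is a mistake and is not among the two best candidates. There it suffices to follow the second- and third-best candidates, since passing over either one keeps all worse candidates from being hired later. We never count the candidates above or below $\hi$.

\subsection{Related works}

\paragraph{Classical Secretary Problems.}
We use continuous arrival times, as in Bruss~\cite{Bru84}. The fact that the best arrival before time $t$ precedes time $\tau$ with probability $\tau/t$ is the standard step in analyzing Dynkin's rule. Blocking with the second-best candidate is folklore. Balkanski, Ma and Maggiori~\cite{BMM24} use such events in a model with predictions.

\paragraph{Secretary Problems with Predictions.}
The closest works are~\cite{FY24} and~\cite{KDBHM26}. Inequality~\eqref{eq:value}, the probability in \cref{lem:quiet}, and Case~2 of \cref{thm:rosp} come from~\cite{FY24}. The algorithm and the bounds in Case~1 of both theorems come from~\cite{KDBHM26}. Many of our other hiring events also occur in these two papers. What we add is the way the events are grouped, which makes the bound in Case~2 of \cref{thm:cosp} linear in $\Pr[E]$, and the argument for Case~3 of that theorem. Everything we use is proved below.

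Yiming~\cite{Yim26} also schedules $\hi$, and obtains the constant $0.229$. Larger constants are now known for other algorithms, even in random order. Chen and Tang~\cite{CT26} achieve $\max\{C,\frac{1-\epsilon}{1+\epsilon}\}$ with $C=(1+e^{-2})/4\approx0.284$, using three cutoffs and a separate rule for values above the predicted range. They also reach the optimal random-order constant $C\approx0.306$, using an infinite threshold sequence obtained from a minimax argument. Balkanski et al.~\cite{BCGY26} obtain $0.306$ for an algorithm that is optimal under exact predictions, using a table of thresholds and a numerical check. These results do not imply \cref{thm:cosp}, which concerns a different algorithm. We know of no argument for it other than the original one.

\subsection{Outline of the Paper}

\Cref{sec:prelim} contains the notation and the lemma. \Cref{sec:cosp} proves the main theorem, and \cref{sec:rosp} treats random order. Appendix~\ref{app} gives three examples, none of which is needed for the guarantees.

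\section{Preliminaries}\label{sec:prelim}

Candidate $i\in[n]$ has a prediction $\hat v_i\ge0$, known in advance, and a value $v_i>0$, revealed at its arrival time $t_i\in[0,1]$. As in~\cite{KDBHM26}, we take the values to be distinct; ties may instead be broken by label. The algorithm sets the arrival times in COSP, while in ROSP they are independent and uniform. A \emph{record} is a candidate who is better than all earlier ones.

We write $i^*$, $b$ and $c$ for the best, second-best and third-best candidates, when they exist, and $\hi$ for the candidate with the largest prediction. The arrival times of $i^*$ and $\hi$ are $t^*$ and $\hat t$. Let $\ALG$ be the hired value, or $0$ if nobody is hired. For the analysis we scale the instance so that $v_{i^*}=1$. Being $\alpha$-competitive then means that $\E[\ALG]\ge\alpha$ on every instance.

The \emph{error} of candidate $i$ is $|1-\hat v_i/v_i|$, and $\epsilon$ is the largest error. Put $\rho(x)=\frac{1-x}{1+x}$, a decreasing function. If $\hi$ and $i^*$ both have error at most $x$, then
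\begin{equation}\label{eq:value}
v_\hi\ \ge\ \frac{\hat v_\hi}{1+x}\ \ge\ \frac{\hat v_{i^*}}{1+x}\ \ge\ \rho(x).
\end{equation}

Fix an error threshold $\theta$ and a time threshold $\tau$. A \emph{mistake} is a candidate whose error exceeds $\theta$, and $M$ is the set of mistakes. Let
\[
R=[n]\setminus\{\hi,i^*\},\qquad m=|M\cap R|.
\]
Thus $m$ counts neither $\hi$ nor $i^*$. The members of $R$ will always have independent uniform arrival times. For $t\ge\tau$, let $Q_t$ be the event that some mistake in $R$ arrives before $t$, and that the best member of $R$ to arrive before $t$ does so before $\tau$.

\begin{lemma}\label{lem:quiet}
The probability of $Q_t$ is
\[
g(t)=\frac{\tau}{t}\bigl(1-(1-t)^m\bigr)=\tau\sum_{j=0}^{m-1}(1-t)^j .
\]
In particular, $g$ is nonincreasing on $[\tau,1]$.
\end{lemma}

\begin{proof}
The set of members of $R$ arriving before $t$ contains a mistake with probability $1-(1-t)^m$. Given this set, the arrival time of its best member is uniform on $[0,t)$. The second equality is a geometric sum.
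\end{proof}

\section{Chosen Order Secretary Problem (COSP) with Prediction}\label{sec:cosp}

We recall the algorithm of~\cite{KDBHM26} and then prove its guarantee.

\subsection{Algorithm Intuition}

\Cref{alg} trusts the predictions until the first mistake, and follows Dynkin's rule from then on. It makes an exception for $\hi$, whose arrival time is not random. Always hiring $\hi$ as a record is bad when it is a distant second, and never doing so is bad when it is the best, so the algorithm tosses a coin.

\begin{algorithm}[ht]
\caption{The algorithm of Karisani et al., with parameters $\theta,\tau,\beta,\gamma,\delta$}\label{alg}
\begin{algorithmic}[1]
\State Schedule $\hi$ at time $\beta$, and all other candidates at independent uniform times in $[0,1]$.
\For{each candidate $i$ in order of arrival, until someone is hired}
  \If{neither $i$ nor any earlier candidate is a mistake} \Comment{Prediction mode}
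    \State Hire $i$ if $i=\hi$.
  \ElsIf{$i$ is a record and $t_i>\tau$} \Comment{Secretary mode}
    \State If $i\ne\hi$, hire $i$.
    \State If $i=\hi$, hire $i$ with probability $\gamma$ if it is the first mistake, and $\delta$ otherwise.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A member of $R$ can be hired only as a record arriving after $\tau$. Hence \emph{on $Q_t$, Secretary mode starts before $t$ and no member of $R$ is hired before $t$}. The event $Q_t$ depends only on the arrival times in $R$, so it is independent of $t^*$, $\hat t$ and the coin.

\subsection{Competitive Ratio Guarantee}

The following is \cite[Theorem~1]{KDBHM26}, with $0.2628$ in place of $0.262$.

\begin{theorem}\label{thm:cosp}
For $\theta=0.58$, $\tau=0.37$, $\beta=0.64$, $\gamma=0.27$ and $\delta=0.46$, \cref{alg} is $\max\{0.2628,\frac{1-\epsilon}{1+\epsilon}\}$-competitive for COSP.
\end{theorem}

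\begin{proof}
Let $\alpha=\max\{0.2628,\rho(\epsilon)\}$, and note that $\rho(\theta)=21/79=0.2658\ldots$

\paragraph{Case 0: $M=\emptyset$.}
Here $\epsilon\le\theta$, so $\alpha=\rho(\epsilon)$. The algorithm hires $\hi$, and $v_\hi\ge\alpha$ by~\eqref{eq:value}.

\medskip
From now on $\epsilon>\theta$, so
\begin{equation}\label{eq:target}
\alpha\ \le\ \rho(\theta)\ <\ 0.2659\ <\ \delta\tau/\beta .
\end{equation}
Let $E$ be the event that some mistake in $R$ arrives before $\beta$, and let $q=\Pr[E]=1-(1-\beta)^m$. By \cref{lem:quiet}, $g(\beta)=q\tau/\beta$.

\paragraph{Case 1: $\hi=i^*$.}
If $E$ fails, the algorithm reaches $\hi$ and hires it with probability $1$ or $\gamma$. On $Q_\beta\subseteq E$, it reaches $\hi$ and hires it with probability $\delta$. By~\eqref{eq:target},
\[
\E[\ALG]\ \ge\ (1-q)\gamma+q\,\delta\tau/\beta\ \ge\ \alpha .
\]

\paragraph{Case 2: $\hi\ne i^*$, and $\hi\notin M$ or $\hi=b$.}
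We bound the reward on $E$ and on its complement separately.

\smallskip\noindent\emph{The reward on $E$.}
Fix $t^*=t$. If $\tau<t<\beta$, then $i^*$ is hired on $Q_t\subseteq E$, which has probability $g(t)\ge g(\beta)$. If $t>\beta$, then with probability at least $(1-\delta)g(\beta)$ the event $E$ occurs and $i^*$ is hired:
\begin{itemize}[itemsep=1pt]
\item If $b=\hi$, it suffices that $Q_\beta$ occurs and the coin rejects $\hi$, because the next record is $i^*$.
\item If $b\ne\hi$, it suffices that $E$ occurs and $t_b<\tau$. Then $\hi$ and $i^*$ arrive in Secretary mode, and $i^*$ is the only record after $\tau$. The probability is $\tau$ if $b\in M$ and $q\tau$ otherwise, and $q\tau=\beta g(\beta)\ge(1-\delta)g(\beta)$.
\end{itemize}
Averaging over $t$, the event $E$ contributes to $\E[\ALG]$ at least
\[
\bigl[(\beta-\tau)+(1-\beta)(1-\delta)\bigr]\,g(\beta)\ =\ 0.4644\,g(\beta)\ \ge\ q\,\delta\tau/\beta\ \ge\ q\alpha .
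\]

\smallskip\noindent\emph{The reward when $E$ fails.}
Conditioned on this, $t^*$ is still uniform, and the expected reward is at least $\alpha$:
\begin{itemize}[itemsep=1pt]
\item If $\hi,i^*\notin M$, then $\hi$ is hired in Prediction mode, and $v_\hi\ge\rho(\theta)\ge\alpha$ by~\eqref{eq:value}.
\item If $i^*\in M$, then whenever $\tau<t^*<\beta$ it is the first mistake and is hired. This has probability $0.27>\alpha$.
\item If $\hi\in M$, then $\hi=b$. Whenever $t^*>\beta$, the algorithm hires $\hi$ with probability $\gamma$, and otherwise hires $i^*$. This yields $(1-\beta)(1-\gamma+\gamma v_\hi)=0.2628+0.0972\,v_\hi$. That suffices if $\alpha=0.2628$. If not, then $v_\hi\ge\rho(\epsilon)>0.2628$ by~\eqref{eq:value}, and the reward exceeds $0.28>\alpha$.
\end{itemize}
Together, $\E[\ALG]\ge q\alpha+(1-q)\alpha=\alpha$.

\paragraph{Case 3: $\hi\in M$ and $\hi\notin\{i^*,b\}$.}
Now nobody is hired in Prediction mode, and Secretary mode starts at time $\beta$ at the latest. We collect four disjoint ways to hire $i^*$.
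\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{$\tau<t^*<\beta$ and $Q_{t^*}$ occurs.} The probability is $\int_\tau^\beta g(t)\,dt$, where $g(t)=\tau$ if $m=1$, and $g(t)\ge\tau(2-t)$ if $m\ge2$.
\item \emph{$t_b<\tau$ and $t^*>\beta$.} Then $i^*$ is the only record after $\tau$. The probability is $\tau(1-\beta)$.
\item \emph{$\tau<t_b<\beta<t^*$ and $E$ fails.} Then $b$ is passed over in Prediction mode, and the next record is $i^*$. If $b\notin M$, the probability is $(\beta-\tau)(1-\beta)^{m+1}$.
\item \emph{$\beta<t^*<t_b$ and $c$ is passed over at or before time $\beta$.} Again the next record is $i^*$. We use this only when $M\cap R\subseteq\{b\}$, so that $\beta<t^*<t_b$ makes $\hi$ the first mistake. If $c\ne\hi$, it arrives in Prediction mode with probability $\beta$. If $c=\hi$, it is rejected with probability $1-\gamma\ge\beta$. So the probability is at least $\beta(1-\beta)^2/2$.
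\end{enumerate}
Substituting the parameters and rounding down gives the following lower bounds.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & (a) & (b) & (c) & (d) & sum\\
\midrule
$m=0$              & --     & 0.1332 & 0.0972 & 0.0414 & 0.2718\\
$m=1$, $b\in M$    & 0.0999 & 0.1332 & --     & 0.0414 & 0.2745\\
$m=1$, $b\notin M$ & 0.0999 & 0.1332 & 0.0349 & --     & 0.2680\\
$m\ge2$            & 0.1493 & 0.1332 & --     & --     & 0.2825\\
\bottomrule
\end{tabular}
\end{center}
By~\eqref{eq:target}, every sum exceeds $\alpha$.
\end{proof}

\section{Random Order Secretary Problem (ROSP) with Prediction}\label{sec:rosp}

We now run \cref{alg} with $\hat t$ uniform and independent of the other arrival times. The parameters $\tau,\gamma,\delta$ below are those of \cite[Theorem~2]{KDBHM26}, where $\theta=0.63$.

\begin{theorem}\label{thm:rosp}
Let $\tau=0.33$, $\gamma=0.34$, $\delta=0.66$ and $0\le\theta\le0.638$. In ROSP, \cref{alg} has $\E[\ALG]\ge\rho(\epsilon)$ if $\epsilon\le\theta$, and $\E[\ALG]\ge0.2211$ if $\epsilon>\theta$. In particular, it is $\max\{0.221,\frac{1-\epsilon}{1+\epsilon}\}$-competitive for all $\epsilon$ when $\theta=0.638$, and for all $\epsilon\notin(0.63,0.638)$ when $\theta=0.63$.
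\end{theorem}

\begin{proof}
The last sentence follows from the first claim because $0.221<\rho(0.638)<0.2211$. If $M=\emptyset$, then $\hi$ is hired and \eqref{eq:value} applies, so assume $M\ne\emptyset$. Write
\[
u=1-\tau,\qquad U_j=\int_\tau^1(1-t)^{j-1}\,dt=\frac{u^j}{j},\qquad q(x)=1-(1-x)^m .
\]
Thus $U_1=0.67$, $U_2=0.22445$, $U_3=0.10025\ldots$ and $U_4=0.05037\ldots$

\paragraph{Case 1: $\hi=i^*$.}
Averaging Case~1 of \cref{thm:cosp} over $\hat t>\tau$ gives
\[
\E[\ALG]\ \ge\ F_m:=\int_\tau^1\bigl[\delta g(t)+\gamma(1-t)^m\bigr]dt=\delta\tau(U_1+\dots+U_m)+\gamma U_{m+1}.
\]
We have $F_0=0.2278$ and $F_1=0.222239$. For $m\ge1$,
\[
F_{m+1}-F_m=U_{m+1}\Bigl(\delta\tau-\gamma+\gamma u\,\tfrac{m+1}{m+2}\Bigr)\ge U_{m+1}\bigl(-0.1222+\tfrac23\cdot0.2278\bigr)>0 .
\]

\paragraph{Case 2: $\hi\ne i^*$ and $\hi\in M$.}
Fix $t^*=t>\tau$. Candidate $i^*$ is hired if $\hat t<t$ and the best arrival before $t$ precedes $\tau$. As in \cref{lem:quiet}, this has probability $t\cdot\tau/t=\tau$. Hence $\E[\ALG]\ge\tau u=0.2211$.

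\paragraph{Case 3: $\hi\ne i^*$ and $\hi\notin M$.}
If $m=0$, then $M=\{i^*\}$, and $i^*$ is hired when $\tau<t^*<\hat t$. This has probability $U_2>0.2211$. For $m\ge1$ we add the contributions of three disjoint events.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $i^*\in M$, it is hired when it arrives after $\tau$ but before $\hi$ and the $m$ other mistakes. This has probability $U_{m+2}$. If $i^*\notin M$, then $\hi$ is hired when it precedes all $m$ mistakes, which by~\eqref{eq:value} contributes at least $0.221/(m+1)$. This is also at least $U_{m+2}$: check $m=1$ directly, and use $u^4<0.221$ for $m\ge2$.

\item If $\tau<t^*<\hat t$ and $Q_{t^*}$ occurs, then $i^*$ is hired. This contributes
\[
B:=\int_\tau^1(1-t)g(t)\,dt=\tau(U_2+\dots+U_{m+1}).
\]

\item Fix $\hat t=x$, and suppose that $t^*>\max\{x,\tau\}$ and some mistake in $R$ arrives before $x$. If $b\ne\hi$, then $i^*$ is hired provided $t_b<\tau$. Conditioning on $t_b<\tau$ cannot lower the probability $q(x)$ of such a mistake, since it only makes $t_b$ stochastically smaller. If $b=\hi$, then $i^*$ is hired when $x<\tau$, and also when $x>\tau$, $Q_x$ occurs and the coin rejects $\hi$. With $I=u\int_0^\tau q(x)\,dx$, integration over $x$ gives the respective contributions
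\[
\tau\,(I+U_2-U_{m+2})\qquad\text{and}\qquad I+(1-\delta)B .
\]
Both increase with $m$. For $m=1$ we have $I=u\tau^2/2$, and both exceed $0.053$. For $m=2$ we have $I=u(\tau^2-\tau^3/3)$, and both exceed $0.078$.
\end{enumerate}
If $m=1$, the total is at least $U_3+\tau U_2+0.053>0.227$. If $m\ge2$, we use $(1-t)^m+g(t)\ge\tau/t$ on $[\tau,1]$ to get
\[
U_{m+2}+B\ \ge\ \int_\tau^1(1-t)\frac{\tau}{t}\,dt\ =\ \tau\Bigl(\ln\frac1\tau-u\Bigr)\ >\ 0.144 .
\]
The total then exceeds $0.144+0.078=0.222$.
\end{proof}

\section{Concluding Remarks}

The chosen-order guarantee of \cref{alg} follows from conditioning on one event and tracking the three best candidates. The proof also explains the constant. It equals $(1-\beta)(1-\gamma)$, the probability that the best candidate arrives after an overrated $\hi$ and that the coin rejects $\hi$. We do not know whether choosing the order allows some algorithm to beat the optimal random-order constant, about $0.306$~\cite{CT26}.

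\appendix
\section{Appendix}\label{app}

\paragraph{The constant in \cref{thm:cosp} is exact.}
Take $n=2$, values $(1,\eta)$ and predictions $(1,2)$, with $\eta>0$ small. Then $\hi=2$ is the only mistake. If $t^*<\beta$, nobody is hired. Hence $\E[\ALG]=(1-\beta)(1-\gamma+\gamma\eta)$, which tends to $0.2628$ as $\eta\to0$.

\paragraph{Instances not covered by the original bounds.}
Suppose that $\hi$ is the only mistake and that $k$ candidates are better than $\hi$. The bound printed for Case~4 in the proof of \cite[Theorem~1]{KDBHM26} then equals
\[
\int_\beta^1\bigl(1-(1-t)^k\bigr)\frac{\tau}{t}\,dt+(1-\gamma)\frac{(1-\beta)^{k+1}}{k+1}.
\]
The integral is at most $\tau\ln(1/\beta)<0.166$, so for $k=20$ the bound is below $0.17$. It leaves out the runs in which a strong candidate is passed over in Prediction mode between $\tau$ and $\beta$. Events (c) and (d) in Case~3 of \cref{thm:cosp} count such runs.

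\paragraph{The random-order bound fails for $\theta=0.63$.}
Use the parameters of \cref{thm:rosp} with $\theta=0.63$. Take $n=2$, values $(1,0.001)$ and predictions $\hat v_i=1.631\,v_i$. Then $\epsilon=0.631$ and both candidates are mistakes. Candidate~1 can be hired only if $t_1>\tau$. In that event it is hired with probability $\delta$ if $t_2<\tau$, with probability $0$ if $\tau<t_2<t_1$, and with probability $\gamma$ if $t_2>t_1$. Therefore
\[
\E[\ALG]\ \le\ \delta\tau(1-\tau)+\gamma\frac{(1-\tau)^2}{2}+0.001\ <\ 0.224\ <\ 0.226\ <\ \frac{1-\epsilon}{1+\epsilon}.
\]

\end{document}
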